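\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rAB}{\mathrm{AB}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\perm}{\mathtt{p}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\qchannel}{\mathbf{QChan}}
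\newcommand{\isochannel}{\mathbf{ISO}}
\newcommand{\dilation}{\mathbf{Dilation}}

\begin{document}

\title{Local test of quantum channels by symmetric projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Yu, and Zhang proved that a parallel tester making $n$ queries to a random
dilation of a quantum channel can be simulated exactly with $n$ parallel queries to
the channel itself. We give a short proof from first principles, valid for every
ancilla dimension. Let $\Pi$ be the projector onto the symmetric subspace and let
$D=\tr_\anc(\Pi)$. The simulation replaces each tester operator $T_i$ by
\[
D^{-1}\tr_\anc(\Pi T_i\Pi).
\]
Its correctness follows from one identity, $\Pi\tr_\anc(\Omega)=\Omega\tr_\anc(\Pi)$,
where $\Omega$ is the Choi operator of $n$ queries to the random dilation.
The proof involves no irreducible representations, evaluates no Haar integral, and
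does not assume the existence of a random purification channel.
\end{abstract}

\section{Introduction}

Learning an unknown quantum channel from black-box queries is a basic task in quantum
information. It is usually easier when the channel is an isometry, just as state
tomography is easier when the state is pure. Every channel is an isometry followed by
the loss of an ancilla, so it is natural to ask whether algorithms for isometries can
be run without that ancilla.

For quantum states, results of this kind go back to Soleimanifar and
Wright~\cite{SW22} and to Chen, Wang, and Zhang~\cite{CWZ24}. Tang, Wright, and
Zhandry~\cite{TWZ25} turned them into the \emph{random purification channel}, which
Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} used for optimal mixed-state
tomography.

For quantum channels, Chen, Yu, and Zhang~\cite{CYZ25} (see also~\cite{CGO26}) showed
that the ancilla is unnecessary whenever the queries are parallel. They deduced that a
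channel with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$
can be learned to diamond norm error $\varepsilon$ with $O(rd_1d_2/\varepsilon^2)$
queries, and that Heisenberg scaling is attainable when $rd_2=d_1$. Their proof builds
the new tester block by block in a bipartite Schur--Weyl decomposition.

\subsection{Our results}

We give a simpler proof of the main theorem of~\cite{CYZ25}.

\begin{theorem}[{\cite[Theorem 1.1]{CYZ25}}; Theorem~\ref{thm:task} restated]
\label{thm:intro}
Suppose a parallel tester solves an estimation task for an unknown channel $\calE$ with
$n$ queries to a dilation of $\calE$, whichever dilation it is given. Then some parallel
tester solves the task with $n$ queries to $\calE$ and the same guarantee on the success
probability.
\end{theorem}

We prove it in its strong form (Theorem~\ref{thm:main}): the output distribution on a
Haar random dilation is reproduced exactly, for every ancilla dimension $r$.

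The idea is as follows. Let $\Omega$ be the Choi operator of $n$ queries to a random
dilation. Queries to $\calE$ provide only the marginal
$\tr_\anc(\Omega)=C_\calE^{\otimes n}$. Rather than computing $\Omega$, we compare it with
the symmetric projector $\Pi$, which has the same symmetries and does not depend on
$\calE$. These symmetries give $\Pi Y\Omega=\Omega Y\Pi$ for every operator $Y$ on the
ancillas, and a sum over matrix units turns this into
\begin{equation}\label{eq:intro}
\Pi\,\tr_\anc(\Omega)=\Omega\,\tr_\anc(\Pi).
\end{equation}
Dividing by $\tr_\anc(\Pi)$ recovers $\Omega$ from its marginal, and the local tester can
be read off.

\subsection{Discussion}

\paragraph{Other proofs.}
Girardi, Mele, Zhao, Fanizza, and Lami~\cite{GMZ25} and Yoshida, Niwa, Utsumi, Takagi,
and Murao~\cite{YNU25} strengthened Theorem~\ref{thm:intro} to an efficient
\emph{random dilation superchannel}. For general $r$, both use the Schur transform and the
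Fourier transform over the symmetric group. A short argument
in~\cite[Section 2]{GMZ25} treats the case $r=d_1d_2$, by applying the random purification
channel, in the form found by Girardi, Mele, and Lami~\cite{GML25} (see also~\cite{WW25}),
to Choi operators. The rank-dependent bounds above, however, require smaller ancillas.

Random purification with a smaller ancilla is treated in~\cite[Appendix B]{GML25} and by
Lowe and Tan~\cite{LT26}. Combining such a construction with the argument
of~\cite[Section 2]{GMZ25} is the simplest earlier route to the theorem that we know of.
With~\cite{LT26}, it has three stages. One first builds a dimension reduction channel from
Haar random isometries and verifies it using the commutant form of Schur--Weyl duality.
One then derives a random purification channel from its Choi operator. Finally, one passes
from states to channels. In the present proof, the two-step derivation
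of~\eqref{eq:intro} replaces the first two stages. No auxiliary channel is needed, and
nothing depends on how $r$ compares with $d_1d_2$. The same identity also yields the random
purification channel and the superchannel (Remark~\ref{rem:superchannel}), though not
their efficient circuits.

\paragraph{Ideas from earlier work.}
Our contribution is the proof through~\eqref{eq:intro}. The tester it produces is that
of~\cite{CYZ25} in closed form (Remark~\ref{rem:same}), and normalizing it by the
permutation average of the input state is their idea. Lemma~\ref{lem:vanish} is the
textbook fact that the operators $U^{\otimes n}$ span the permutation-invariant
operators~\cite[Section 7.1]{Wat18}. Using this fact in place of a Schur--Weyl
decomposition follows~\cite{GML25}. Both~\cite{GML25} and~\cite{LT26} write a random
purification as its marginal times a fixed operator, which they define by a Haar integral,
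and~\cite{LT26} also handles the rank constraint with a pseudo-inverse. Finally, the map
$T_i\mapsto\widetilde T_i$ is the adjoint of Petz's recovery map~\cite{Pet88} for the
partial trace with reference operator $\Pi$, and the division by $\tr_\anc(\Pi)$ is the
inversion that underlies the Weingarten calculus of Collins and \'Sniady~\cite{CS06}.
No result of these works is assumed in the proof.

\subsubsection{Open questions}

The theorem does not extend to sequential testers~\cite{YNU25,Gol26}. Our proof uses
parallelism only once: the permutation average of $\rho_\rA\otimes I_\rB$ is again of that
form. Which other natural classes of testers have a normalization that survives this
averaging?

\section{Preliminaries}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, and $\calL(\calH)$ is the space of operators on
$\calH$. We write $X\sqsupseteq0$ if $X$ is positive semidefinite, and then $X^{-1}$ is
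its pseudo-inverse. An operator on a subsystem is identified with its tensor product with
the identity on the other subsystems. The unitary group of $\mathbb{C}^r$ is
$\mathbb{U}_r$.

\subsection{Quantum channels}

The Choi operator of a channel $\calE:\calL(\mathbb{C}^{d_1})\to\calL(\mathbb{C}^{d_2})$ is
$C_\calE=\sum_{j,k}\calE(\ketbra{j}{k})\otimes\ketbra{j}{k}$, and its rank is the Kraus
rank of $\calE$. An isometry channel $\calV=V(\cdot)V^\dag$ has
$C_\calV=\kett{V}\bbra{V}$, where $\kett{V}=\sum_jV|j\rangle\otimes|j\rangle$.

\begin{notation}
As in~\cite{CYZ25}, $\qchannel^r_{d_1,d_2}$ is the set of such channels of Kraus rank at
most $r$, and $\isochannel_{d_1,d_2}$ is the set of isometry channels.
\end{notation}

\paragraph{Stinespring dilation.}
For $\calE\in\qchannel^r_{d_1,d_2}$, the set $\dilation_r(\calE)$ consists of the isometry
channels $\calV$ from $\mathbb{C}^{d_1}$ to $\mathbb{C}^{d_2}\otimes\mathbb{C}^r$ that
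become $\calE$ when the ancilla $\mathbb{C}^r$ is traced out. Equivalently,
$\tr_{\mathbb{C}^r}(C_\calV)=C_\calE$.

\paragraph{Haar distribution.}
To sample $\calV\sim\dilation_r(\calE)$, fix one dilation isometry $V_0$ and set
$V=(I\otimes U)V_0$ for a Haar random $U\in\mathbb{U}_r$. Any two dilations are related by
such a unitary, so the choice of $V_0$ is immaterial.

\subsection{Formalism of quantum channel testers}

Fix the number $n$ of queries. Their inputs, outputs and ancillas form the systems
\[
\calH_\rA=(\mathbb{C}^{d_1})^{\otimes n},\qquad
\calH_\rB=(\mathbb{C}^{d_2})^{\otimes n},\qquad
\calH_\anc=(\mathbb{C}^{r})^{\otimes n}.
\]

\begin{definition}[Parallel tester]
A parallel tester is a family $\{T_i\}_i$ of positive semidefinite operators on
$\calH_\rAB=\calH_\rA\otimes\calH_\rB$ with $\sum_iT_i=\rho_\rA\otimes I_\rB$ for some
density operator $\rho_\rA$. On a channel $\calE$, it outputs $i$ with probability
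$\tr(C_\calE^{\otimes n}T_i)$.
\end{definition}

These families describe exactly the algorithms that prepare a state, apply
$\calE^{\otimes n}$ to part of it, and measure~\cite{CDP09}. In~\cite{CYZ25} the
probability is written with $T_i^{\mathrm T}$ in place of $T_i$. The conventions are
equivalent, since transposition maps parallel testers to parallel testers. For a tester
that queries a dilation, the output system is $\calH_\rB\otimes\calH_\anc$.

\subsection{Permutations on bipartite systems}

For $\pi\in\mathfrak{S}_n$, let $\perm_\rAB(\pi)$ and $\perm_\anc(\pi)$ permute the $n$
copies in $\calH_\rAB$ and $\calH_\anc$, and let
$\perm(\pi)=\perm_\rAB(\pi)\otimes\perm_\anc(\pi)$. The projector onto the symmetric
subspace is
\[
\Pi=\frac1{n!}\sum_{\pi}\perm(\pi),\qquad\text{and}\qquad
\perm(\pi)\Pi=\Pi\perm(\pi)=\Pi .
\]
Write $\overline X=\frac1{n!}\sum_\pi\perm(\pi)X\perm(\pi)^\dag$ for the permutation
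average of $X$. If $X$ acts only on $\calH_\rA$, or only on $\calH_\rAB$, then so does
$\overline X$. Since $\Pi\perm(\pi)=\Pi$, we have
\begin{equation}\label{eq:avg}
\Pi\overline X=\Pi X\Pi .
\end{equation}

\section{Local test of quantum channels}

We first state the exact simulation theorem.

\begin{theorem}[{\cite[Theorem 3.1]{CYZ25}}]\label{thm:main}
Let $d_1,d_2,r$ be positive integers with $rd_2\ge d_1$. Let $\{T_i\}_i$ be an $n$-query
parallel tester that outputs $i$ with probability $P_i(\calV)$ on
$\calV\in\isochannel_{d_1,rd_2}$. Then there is an $n$-query parallel tester
$\{\widetilde T_i\}_i\cup\{\widetilde T_\bot\}$, with one new label $\bot$, that on every
$\calE\in\qchannel^r_{d_1,d_2}$ outputs $i$ with probability
$\E_{\calV\sim\dilation_r(\calE)}[P_i(\calV)]$.
\end{theorem}

An \emph{estimation task} assigns to each $\calE\in\qchannel^r_{d_1,d_2}$ a set $A_\calE$
of correct outcomes.

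\begin{theorem}[{\cite[Theorem 3.3]{CYZ25}}]\label{thm:task}
Suppose that, for every $\calE\in\qchannel^r_{d_1,d_2}$ and every
$\calV\in\dilation_r(\calE)$, an $n$-query parallel tester run on $\calV$ outputs an
element of $A_\calE$ with probability at least $1-\delta$. Then some $n$-query parallel
tester, run on any $\calE\in\qchannel^r_{d_1,d_2}$, outputs an element of $A_\calE$ with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The tester of Theorem~\ref{thm:main} succeeds with probability
$\E_{\calV\sim\dilation_r(\calE)}\big[\sum_{i\in A_\calE}P_i(\calV)\big]\ge1-\delta$.
\end{proof}

\subsection{Construction of the local testers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\sum_iT_i=\rho_\rA\otimes I_\rB\otimes I_\anc$. Let $D=\tr_\anc(\Pi)\sqsupseteq0$,
and let $Q=DD^{-1}=D^{-1}D$ be the projector onto its support. Define
\begin{equation}\label{eq:tester}
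\widetilde T_i=D^{-1}\tr_\anc(\Pi T_i\Pi),\qquad
\widetilde T_\bot=(I-Q)(\overline{\rho_\rA}\otimes I_\rB).
\end{equation}

\textbf{Positivity.}
The operator $D$ is a linear combination of the $\perm_\rAB(\pi)$. Hence $D$, and with it
$D^{-1}$ and $Q$, commutes with every permutation-invariant operator on $\calH_\rAB$. Both
$\tr_\anc(\Pi T_i\Pi)$ and $\overline{\rho_\rA}\otimes I_\rB$ are permutation-invariant,
the former because $\Pi T_i\Pi$ is. So each operator in~\eqref{eq:tester} is a product of
two commuting positive semidefinite operators, and is positive semidefinite.

\textbf{Normalization.}
By~\eqref{eq:avg},
\[
\sum_i\widetilde T_i=D^{-1}\tr_\anc(\Pi\rho_\rA\Pi)
=D^{-1}\tr_\anc(\Pi\,\overline{\rho_\rA})=Q\,(\overline{\rho_\rA}\otimes I_\rB).
\]
Adding $\widetilde T_\bot$ gives $\overline{\rho_\rA}\otimes I_\rB$, and
$\overline{\rho_\rA}$ is a density operator. Thus~\eqref{eq:tester} is a parallel tester.

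\textbf{Output distribution.}
Let $\Omega=\E_{\calV\sim\dilation_r(\calE)}[C_\calV^{\otimes n}]$, so that
$\tr_\anc(\Omega)=C_\calE^{\otimes n}$. Each vector $\kett{V}^{\otimes n}$ is symmetric, so
$\Pi\Omega=\Omega\Pi=\Omega$. By invariance of the Haar measure, $\Omega$ commutes with
every unitary $U^{\otimes n}$ on $\calH_\anc$. Lemma~\ref{lem:exchange} below therefore
gives $\Pi C_\calE^{\otimes n}=\Omega D$. Also $Q\Pi=\Pi$, because the squared Frobenius
norm of $(I-Q)\Pi$ is $\tr((I-Q)\Pi)=\tr((I-Q)D)=0$. Hence
\[
\tr(C_\calE^{\otimes n}\widetilde T_i)
=\tr(\Pi C_\calE^{\otimes n}D^{-1}\Pi T_i)
=\tr(\Omega Q\Pi T_i)
=\tr(\Omega T_i)
=\E_{\calV\sim\dilation_r(\calE)}[P_i(\calV)].\qedhere
\]
\end{proof}

It remains to prove the identity~\eqref{eq:intro}.

\begin{lemma}\label{lem:exchange}
Let $\Omega\in\calL(\calH_\rAB\otimes\calH_\anc)$ satisfy $\Pi\Omega=\Omega\Pi=\Omega$ and
commute with $I_\rAB\otimes U^{\otimes n}$ for all $U\in\mathbb{U}_r$. Then
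$\Pi\tr_\anc(\Omega)=\Omega\tr_\anc(\Pi)$.
\end{lemma}

\begin{proof}
For $Y\in\calL(\calH_\anc)$, let
\[
L(Y)=\Pi Y\Omega-\Omega Y\Pi .
\]
Since $U^{\otimes n}$ commutes with both $\Pi$ and $\Omega$, we have
$L(U^{\otimes n})=U^{\otimes n}(\Pi\Omega-\Omega\Pi)=0$. Conjugating $Y$ by
$\perm_\anc(\pi)$ is the same as conjugating it by $\perm(\pi)$. This leaves $L(Y)$
unchanged, because $\Pi$ and $\Omega$ absorb every $\perm(\pi)$ on either side. By
Lemma~\ref{lem:vanish} below, $L=0$.

Now let $a,b$ range over the standard basis of $\calH_\anc$. Every operator $Z$ on
$\calH_\rAB\otimes\calH_\anc$ satisfies
$\sum_{a,b}\ketbra{a}{b}\,Z\,\ketbra{b}{a}=\tr_\anc(Z)\otimes I_\anc$. Therefore
\[
0=\sum_{a,b}L(\ketbra{a}{b})\,\ketbra{b}{a}
=\Pi\tr_\anc(\Omega)-\Omega\tr_\anc(\Pi).\qedhere
\]
\end{proof}

The last ingredient is standard, and we prove it for completeness.

\begin{lemma}\label{lem:vanish}
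Let $L$ be a matrix-valued linear map on $\calL((\mathbb{C}^r)^{\otimes n})$ whose value is
unchanged when its argument is conjugated by a permutation of the $n$ factors. If
$L(U^{\otimes n})=0$ for all $U\in\mathbb{U}_r$, then $L=0$.
\end{lemma}

\begin{proof}
Consider the following polynomial in the entries of an $r\times r$ matrix $G$:
\[
f(G)=L(G^{\otimes n})
=\sum_{a,b\in\{1,\dots,r\}^n}G_{a_1b_1}\cdots G_{a_nb_n}\,L(\ketbra{a}{b}).
\]
An invertible $G$ has a polar decomposition $Ue^{H}$ with $U$ unitary and $H$ Hermitian.
The entire function $z\mapsto f(Ue^{zH})$ vanishes on the imaginary axis, and hence at
$z=1$. Invertible matrices are dense, so $f$ is the zero polynomial. Two pairs $(a,b)$ give
the same monomial exactly when they differ by a simultaneous permutation of the positions,
and then their values $L(\ketbra{a}{b})$ agree. So each $L(\ketbra{a}{b})$ is a positive
multiple of a coefficient of $f$, and is zero.
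\end{proof}

This completes the proof. It does not depend on the following remarks.

\begin{remark}[Continuous outcomes]
The map $T_i\mapsto\widetilde T_i$ is linear and independent of $i$. The proof thus applies
equally to a tester given by an operator-valued measure, with measurable sets of outcomes
in place of the labels $i$.
\end{remark}

\begin{remark}[The original tester]\label{rem:same}
In the Schur--Weyl notation of~\cite{CYZ25},
$\Pi=\bigoplus_\lambda\frac{1}{\dim\mathcal{P}_\lambda}
\kett{I_{\mathcal{P}_\lambda}}\bbra{I_{\mathcal{P}_\lambda}}\otimes I$.
So $D$ acts on the block $\lambda$ as $\dim\mathcal{Q}^r_\lambda/\dim\mathcal{P}_\lambda$,
and as zero if $\lambda$ has more than $r$ rows. Substituting into~\eqref{eq:tester} gives
the block formula by which the tester is defined there.
\end{remark}

\begin{remark}[Random purification and random dilation]\label{rem:superchannel}
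Fix a state $\tau$ on $\calH_\anc$, and for $X\in\calL(\calH_\rAB)$ let
\[
\Lambda(X)=\Pi D^{-1/2}\,\overline X\,D^{-1/2}\Pi+(I-Q)\overline X(I-Q)\otimes\tau .
\]
This map is completely positive. Since $D$ is permutation-invariant and commutes with
$\overline X$, equation~\eqref{eq:avg} gives
$\tr_\anc\Lambda(X)=Q\overline X+(I-Q)\overline X=\overline X$, so $\Lambda$ is a channel.
For $\Omega$ as in Lemma~\ref{lem:exchange}, the marginal $\tr_\anc(\Omega)$ is
permutation-invariant and is annihilated by $I-Q$. Hence
$\Lambda(\tr_\anc(\Omega))=\Omega Q\Pi=\Omega$. Taking $\Omega$ to be the average of $n$
copies of a random purification shows that $\Lambda$ is a random purification channel for
states of rank at most $r$.

Moreover, $\tr_\rB(X)=I_\rA$ implies $\tr_{\rB,\anc}\Lambda(X)=I_\rA$. A completely
positive map that sends Choi operators of channels to Choi operators of channels can be
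realized by an encoder and a decoder sharing a memory~\cite[Theorem 1]{CDP08}. So, by the
reasoning of~\cite[Section 2]{GMZ25}, $\Lambda$ is also a random dilation superchannel, for
every $r$.
\end{remark}

\end{document}
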